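# ON THE ALMOST SURE CONVERGENCE OF THE GENERALIZED DAVIDSON ALGORITHM FOR SYMMETRIC MATRICES WITH DISTINCT EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real symmetric matrix with distinct eigenvalues, and let $M$ be any fixed positive definite preconditioner. We prove that the unrestarted Generalized Davidson algorithm for the $p$th smallest eigenvalue $\lambda_p$, run in exact arithmetic, ends at $\lambda_p$ for almost every starting vector. The same holds with Davidson's diagonal preconditioner for almost every symmetric $A$. For symmetric positive definite $A$ and $M$ we also prove a convergence bound of conjugate gradient type, valid once the $p$th Ritz value is below $\lambda_{p+1}$. It does not require the lower eigenvectors to have converged. Almost sure convergence for a prescribed $M$ and repeated eigenvalues remains open.

KEYWORDS: eigenvalue problems, Generalized Davidson, misconvergence, interior eigenvalues

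AMS CLASSIFICATIONS: 65F15

## 1. Introduction.

The Generalized Davidson (GD) algorithm [5, 11] enlarges a search space by one preconditioned residual per step. A vanishing residual shows that some eigenvalue has been found, but not that it is the one requested. For the Lanczos algorithm this risk of *misconvergence* is well understood: if the eigenvalues are distinct, the method can stop early only when the starting vector is orthogonal to an eigenvector [16]. With a preconditioner the search space is no longer a Krylov space. It depends on all the earlier Ritz values, and the orthogonality criterion is false, as a $3\times3$ example in Section 2 shows.

Oliveira [14] studied GD with a fixed symmetric positive definite preconditioner $M$, and bounded its asymptotic rate in terms of $\kappa_2(MA)$ and $1-\lambda_1/\lambda_2$. Theorem 3.1 of that paper also asserts that the limit is $\lambda_1$ for almost any starting vector. Its proof refers to Crouzeix, Philippe and Sadkane [4], whose result gives convergence to *some* eigenvalue.

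We know of no proof of the assertion. For preconditioned inverse iteration, the bound of Knyazev and Neymeyr [8] identifies the limit only when the Rayleigh quotient is already below $\lambda_2$. Alimisis, Kressner, Shao and Vandereycken [2] replace this by an angle condition, which covers almost all vectors in special cases such as $M=I$ and $M=A^{-1}$. Stable manifold arguments [10] do not apply directly, since unrestarted GD does not iterate a fixed map and can land exactly on a wrong eigenvector.

A second question arises from [14]. The algorithm there accepts any eigenvalue number $p$, and the experiments compare the rates observed for higher eigenvalues with their relative gaps. The theorems, however, treat only $p=1$.

Our main result proves the almost sure assertion for every symmetric $A$ with distinct eigenvalues, every fixed positive definite $M$, and every $p$. The preconditioner need not be symmetric, commute with $A$, or approximate $A^{-1}$. The proof is algebraic: for a generic starting vector, the characteristic polynomial of each projected matrix of order less than $n$ is irreducible over the field generated by the earlier steps. The argument extends to Davidson's original preconditioner for almost every symmetric $A$.

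We then bound the rate for the $p$th eigenvalue, when $A$ and $M$ are symmetric positive definite and the Ritz value is below $\lambda_{p+1}$. Acceleration over steepest descent was shown for GD by Ovtchinnikov [15], and for a different method by Shao, Chen and Bai [17]. Bounds for higher eigenvalues are known for block methods, which precondition a whole block of residuals at each step [3, 13]. Our bound is non-asymptotic and uses only the residual of the $p$th Ritz pair.

All results assume exact arithmetic and no restarts. The main theorem is qualitative, and gives no bound better than the matrix order on the time needed to get below $\lambda_{p+1}$. It also falls short of the assertion in [14] when $A$ has repeated eigenvalues. In that case we obtain the conclusion only for almost every $M$.

Section 2 describes the algorithm, and Section 3 proves the main theorem. Section 4 treats the diagonal preconditioner and repeated eigenvalues. Section 5 gives the rate, and Section 6 concludes.

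## 2. Generalized Davidson Algorithm.

Let $A$ be real symmetric of order $n\ge2$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. We call a real matrix $M$ positive definite if $y^TMy>0$ for all real $y\ne0$, whether or not it is symmetric. A Ritz pair $(\theta,u)$ of a subspace $V$ satisfies $0\neq u\in V$ and $(A-\theta I)u\perp V$. In terms of subspaces, and with zero tolerance, the algorithm of [14] is as follows.

**ALGORITHM 1. Generalized Davidson Algorithm**

Given a starting vector $x\ne0$ and an eigenvalue number $p$:

1. $V_1\leftarrow\operatorname{span}\{x\}$.
2. **for** $k=1,2,\dots$ **do**
   - (a) Compute the $\min(k,p)$th smallest Ritz pair $(\theta_k,u_k)$ of $V_k$.
   - (b) $r_k\leftarrow(A-\theta_kI)u_k$.
   - (c) If $r_k=0$, stop.
   - (d) $V_{k+1}\leftarrow V_k+\operatorname{span}\{Mr_k\}$.

If $M$ is positive definite and $r_k\neq0$, then $Mr_k\notin V_k$, because $r_k\perp V_k$. Hence $\dim V_k=k$, and the algorithm stops at an eigenvalue after at most $n$ steps. For $k\ge p$, interlacing shows that $\theta_k$ is nonincreasing and at least $\lambda_p$.

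The final eigenvalue can be wrong even when $x$ has a component along every eigenvector. Take $p=1$ and
$$A=\begin{pmatrix}1&0&0\\0&2&0\\0&0&3\end{pmatrix},\qquad M=\begin{pmatrix}1&-3&0\\-3&14&2\\0&2&1\end{pmatrix},\qquad x=\begin{pmatrix}1\\1\\2\end{pmatrix}.$$
Then $M$ is symmetric positive definite, $\theta_1=5/2$, and $Mr_1$ is a multiple of $e_2$. The Ritz values of $V_2$ are $2$ and $13/5$, so the algorithm stops at $\lambda_2$.

## 3. Convergence for Almost Every Starting Vector.

**THEOREM 3.1.** *Suppose that $A$ is symmetric with distinct eigenvalues and $M$ is positive definite. Then for all $x$ outside a set of Lebesgue measure zero, no Ritz value of $V_1,\dots,V_{n-1}$ is an eigenvalue of $A$. This holds whichever Ritz pairs are selected in step (a). In particular, for every $p$, Algorithm 1 ends at $\lambda_p$.*

After an orthogonal change of basis, $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Let $\mathbb K$ be the countable field generated by the entries of $A$ and $M$.

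We shall run the algorithm over other fields $F\supset\mathbb K$. Orthogonality always refers to the bilinear form $y^Tz$, without conjugation. If $V_j\subset F^n$ has a basis matrix $Y$ with $Y^TY$ nonsingular, put
$$\chi_j(t)=\det\big(tI-(Y^TY)^{-1}Y^TAY\big).$$

A *run of length $k$ over $F$* consists of $x\in F^n$, scalars $\theta_1,\dots,\theta_{k-1}\in F$, and subspaces $V_1=\operatorname{span}\{x\},V_2,\dots,V_k$ such that:

- for $j\le k$, $V_j$ has dimension $j$ and a nonsingular Gram matrix;
- for $j<k$, $\theta_j$ is a simple root of $\chi_j$, with Ritz vector $u_j$, and $V_{j+1}=V_j+\operatorname{span}\{M(A-\theta_jI)u_j\}$.

The space $V_j$ has a basis over the field $F_j=\mathbb K(x,\theta_1,\dots,\theta_{j-1})$, so $\chi_j\in F_j[t]$. A run is *generic* if the entries of $x$ are algebraically independent over $\mathbb K$.

By the implicit function theorem, a run over $\mathbb C$ continues holomorphically to nearby starting vectors. The resulting germs form a generic run over the field of meromorphic germs.

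**PROPOSITION 3.2.** *Under the hypotheses of Theorem 3.1, in every generic run of length $k\le n-1$ the polynomial $\chi_k$ is irreducible over $F_k$.*

The proof uses two lemmas. The first shows that a start near an eigenvector reproduces the algorithm for a problem of order $n-1$. By induction, this puts all roots of $\chi_k$ but one into a single irreducible factor. The second provides a point where the remaining root meets another root and is coupled to it, as in an avoided crossing [12]. This prevents it from splitting off.

Fix an index $a$. Let $A'$ and $M'$ be obtained by deleting row and column $a$. This pair again satisfies the hypotheses. We identify vectors of length $n-1$ with vectors whose $a$th entry is zero, and set
$$T=\big[M'(A'-\lambda_aI)\big]^{-1}.\tag{3.1}$$
As usual, $F[[\varepsilon]]$ denotes formal power series and $F((\varepsilon))$ their fraction field.

**LEMMA 3.3.** *Suppose that $(A',M')$ has a run of length $k-1\ge1$ over $F$, starting at $x'$, with $\theta'_j\ne\lambda_a$ for all $j$. Then*
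$$x=e_a+\varepsilon Tx'$$
*starts a run of length $k$ for $(A,M)$ over $F((\varepsilon))$, with $\theta_1=\lambda_a+O(\varepsilon^2)$ and $\theta_{j+1}=\theta_j'+O(\varepsilon)$.*

*Each $V_{j+1}$ has a basis $[x,Y_j]$ over $F[[\varepsilon]]$, where row $a$ of $Y_j$ is zero and $Y_j|_{\varepsilon=0}$ is a basis of $V_j'$. Consequently*
$$\chi_{j+1}(t)=(t-\lambda_a)\chi'_j(t)+O(\varepsilon).\tag{3.2}$$

*If $F=\mathbb C$, these quantities are holomorphic in $(\varepsilon,x')$ near $\varepsilon=0$ and the given start, and they form a complex run for each small $\varepsilon\ne0$.*

*Proof.* Put $\pi z=z-z_ax$. This vector has $a$th entry zero, and at $\varepsilon=0$ the map $\pi$ just deletes the $a$th entry. The Rayleigh quotient of $x$ is $\theta_1=\lambda_a+O(\varepsilon^2)$. Hence, with $u_1=x$,
$$Y_1:=\pi(\varepsilon^{-1}Mr_1)=M'(A'-\lambda_aI)Tx'+O(\varepsilon)=x'+O(\varepsilon).$$

Suppose that $Y_j$ has been constructed. At $\varepsilon=0$, the Gram matrix of $[x,Y_j]$ is block diagonal and nonsingular, and the projected matrix is block diagonal. This gives (3.2).

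If $j<k-1$, then $\theta_j'$ is a simple root of $(t-\lambda_a)\chi_j'(t)$. By Hensel's lemma it lifts uniquely to a simple root $\theta_{j+1}\in F[[\varepsilon]]$. A column of the adjugate of the shifted projected matrix gives a Ritz vector $u_{j+1}=u_j'+O(\varepsilon)$. Appending
$$\pi(Mr_{j+1})=M'r_j'+O(\varepsilon)$$
to $Y_j$ gives $Y_{j+1}$.

Over $\mathbb C$ the same construction applies, with the implicit function theorem in place of Hensel's lemma. $\square$

**LEMMA 3.4.** *Let $2\le k\le n-1$, $a=2$ and $\mu=\lambda_2$. There is a complex run of length $k-1$ for $(A',M')$, with all $\theta_j'\neq\mu$, such that $\mu$ is a simple root of $\chi'_{k-1}$ and its Ritz vector $w$ satisfies*
$$w^T(A'-\mu I)Tx'\ne0.\tag{3.3}$$

*Proof.* For an index set $J$ not containing $2$, let $A_J$ and $M_J$ be the principal submatrices. Let $f:\mathbb C^J\to\mathbb C^J$ be linear or constant. Call $(J,f)$ *$\ell$-good* if $(A_J,M_J)$ has a complex run of length $\ell$, starting at some $x$, such that:

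1. no selected value $\theta_j$ equals an eigenvalue $\lambda_i$ with $i\notin J$;
2. $\mu$ is a simple root of $\chi_\ell$, and $\chi_\ell(\mu)$ does not vanish identically for nearby starts;
3. the residual $r$ of the Ritz pair with value $\mu$ satisfies $r^Tf(x)\ne0$.

With $J_0=\{1,\dots,n\}\setminus\{2\}$, it suffices to show that $(J_0,T)$ is $\ell$-good for $1\le\ell\le|J_0|-1$.

*Runs of length one.* For distinct $l,l'\in J$, let $x$ have just two nonzero entries, with
$$x_l^2=\frac1{\lambda_l-\mu},\qquad x_{l'}^2=-\frac1{\lambda_{l'}-\mu}.\tag{3.4}$$
Then $x^Tx\ne0$, the Rayleigh quotient is $\mu$, and conditions 1 and 2 hold. Put $r=(A_J-\mu I)x$.

If $f=\operatorname{diag}(f_i)$, then $r^Tf(x)=f_l-f_{l'}$. If $f$ is a constant $c$ with $c_l\ne0$, then $r^Tc=c_l/x_l-c_{l'}/x_{l'}$, which is nonzero for at least one sign of $x_l$. So for $|J|\ge2$, nonscalar diagonal matrices and nonzero constants are $1$-good.

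The pair $(J_0,T)$ is also $1$-good. Indeed, $x$ is real for $l=3$ and $l'=1$, and then $r^TTx=x^T(M')^{-1}x>0$.

*Lengthening a run.* Let $i\in J$, and take a run of length $\ell-1$ on $J\setminus\{i\}$ satisfying 1 and 2, with start $x_0'$ and residual $r'$. Apply Lemma 3.3 with index $i$, and write $T_i$ for the corresponding matrix (3.1).

By (3.2), at $\varepsilon=0$ the function $\chi_\ell(\mu)$ has an isolated zero at $x_0'$ on some complex line through $x_0'$. Hurwitz's theorem gives isolated zeros $x'_\varepsilon\to x_0'$ on that line. For small $\varepsilon\neq0$, the runs starting at
$$x_\varepsilon=e_i+\varepsilon T_ix'_\varepsilon$$
therefore satisfy 1 and 2. Their residuals for the Ritz value $\mu$, suitably normalized, satisfy $r_\varepsilon\to r'$ and $r_\varepsilon^Tx_\varepsilon=0$. This yields two rules.

(A) *If the constant $f(e_i)$, restricted to $J\setminus\{i\}$, is $(\ell-1)$-good, then $(J,f)$ is $\ell$-good.* This holds because $r_\varepsilon^Tf(x_\varepsilon)\to r'^Tf(e_i)$.

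(B) *Suppose that $M_J=\operatorname{diag}(m_l)$ and $f=\operatorname{diag}(f_l)$. Define a diagonal matrix on $J\setminus\{i\}$ by*
$$(\Delta_if)_l=\frac{f_l-f_i}{m_l(\lambda_l-\lambda_i)}.$$
*If $\Delta_if$ is $(\ell-1)$-good, then $(J,f)$ is $\ell$-good.* This holds because
$$r_\varepsilon^Tfx_\varepsilon=r_\varepsilon^T(f-f_iI)x_\varepsilon=\varepsilon\, r_\varepsilon^T(\Delta_if)x_\varepsilon'.$$

*The case of nondiagonal $M'$.* By repeated use of (A), a nonzero constant is $\ell$-good for every $\ell\le|J|-1$: one deletes indices while keeping a nonzero entry. If $M'$ is not diagonal, then neither is $T$, so some $Te_i$ has a nonzero entry outside position $i$. One more use of (A) shows that $(J_0,T)$ is $\ell$-good for $2\le\ell\le|J_0|-1$.

*The case of diagonal $M'$.* Now $f=T$ has entries $f_l=1/(m_l(\lambda_l-\mu))$. These take both signs, so $f$ is nonscalar. By (B), it suffices to apply operators $\Delta_i$ successively, keeping the matrix nonscalar, until two indices remain. Consider the points $P_l=(\lambda_l,1/m_l)$ for $l\in J_0$.

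Suppose first that they are collinear, so that $1/m_l=g(\lambda_l)$ with $g$ affine. Then $g(\mu)>0$, since $\lambda_1<\mu<\lambda_3$. The entries $f_l=\text{const}+g(\mu)/(\lambda_l-\mu)$ are distinct, and
$$(\Delta_if)_l=-\frac{g(\mu)}{\lambda_i-\mu}\,f_l.$$
So any order of deletion works.

Otherwise we apply the following claim repeatedly.

*If $|J|\ge3$, the points $P_l$ with $l\in J$ are not collinear, and $f$ is diagonal and nonscalar, then some $\Delta_if$ is nonscalar. If $|J|\ge4$, the index $i$ can be chosen so that the remaining points are not collinear.*

When $|J|\ge4$, at most one index leaves collinear points on deletion. Call it $i_0$. If there is no such index, or if $|J|=3$, choose $i_0$ arbitrarily. Suppose that $\Delta_if=c_iI$ for every $i\ne i_0$, that is,
$$f_l-f_i=c_im_l(\lambda_l-\lambda_i)\qquad(i\ne i_0,\ l\in J).$$
Exchanging $i$ and $l$, when both differ from $i_0$, gives $c_i=cm_i$ for a constant $c$. Thus $f_l-f_i=cm_im_l(\lambda_l-\lambda_i)$ for all pairs, and $c\neq0$ because $f$ is nonscalar. Summing over the pairs $(i,j)$, $(j,l)$, $(l,i)$ and dividing by $cm_im_jm_l$ gives
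$$\frac{\lambda_j-\lambda_i}{m_l}+\frac{\lambda_l-\lambda_j}{m_i}+\frac{\lambda_i-\lambda_l}{m_j}=0.$$
So every three points are collinear, a contradiction. This proves the claim and the lemma. $\square$

We shall use two standard facts. Rings of holomorphic germs and the rings $F[[\varepsilon]]$ are unique factorization domains [7, 9]. If a monic polynomial over such a domain splits into monic factors over the fraction field, then the factors have their coefficients in the domain (Gauss's lemma [9]).

*Proof of Proposition 3.2.* We use induction on $k$, for all orders $n$ at once. The case $k=1$ is trivial, so let $k\ge2$.

Any two generic runs of length $k$ for $(A,M)$ are isomorphic. Indeed, $x\mapsto\tilde x$ defines an isomorphism $F_1\to\tilde F_1$ over $\mathbb K$. Suppose that an isomorphism $F_j\to\tilde F_j$, with $j<k$, carries $V_j$ to $\tilde V_j$. It carries $\chi_j$ to $\tilde\chi_j$, and these are irreducible by induction. It therefore extends by $\theta_j\mapsto\tilde\theta_j$, and the extension carries $V_{j+1}$ to $\tilde V_{j+1}$. So it is enough to find *one* generic run for which $\chi_k$ is irreducible.

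Take the run of Lemma 3.4, with start $x_0'$. Regard its holomorphic continuation in $x'$ as a generic run, with field $F'=\mathbb K(x',\theta_1',\dots,\theta'_{k-2})$. By induction, $\chi'_{k-1}$ is irreducible over $F'$.

Let $\mathcal O$ be the ring of holomorphic germs in $(\varepsilon,x')$ at $(0,x_0')$. Lemma 3.3 gives a run of length $k$ whose selected values lie in $\mathcal O$. Its start can be rescaled to $\varepsilon^{-1}e_2+Tx'$, so it is generic. Since simple roots lift uniquely, its Taylor expansion in $\varepsilon$ is the run that Lemma 3.3 produces over $F'((\varepsilon))$. Hence $F_k$ lies both in the fraction field of $\mathcal O$ and in $F'((\varepsilon))$.

Suppose that $\chi_k$ is a product of two nonconstant monic polynomials over $F_k$. By Gauss's lemma, their coefficients lie in $\mathcal O$ and in $F'[[\varepsilon]]$. At $\varepsilon=0$ they factor $(t-\mu)\chi'_{k-1}(t)$ over $F'$, so one of them reduces to $t-\mu$. Thus $\chi_k$ has a root $\vartheta\in\mathcal O$ with $\vartheta|_{\varepsilon=0}=\mu$.

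Put $y=Tx'$, $Y=Y_{k-1}$, and
$$N=Y^T(A'-\vartheta I)Y,\qquad b=Y^T(A'-\vartheta I)y.$$
In the basis $[e_2+\varepsilon y,\,Y]$, the equation $\chi_k(\vartheta)=0$ reads
$$\big(\mu-\vartheta+\varepsilon^2y^T(A'-\vartheta I)y\big)\det N=\varepsilon^2\,b^T\operatorname{adj}(N)\,b.\tag{3.5}$$
The prime $\varepsilon$ does not divide $\det N$, because $\chi_{k-1}'(\mu)$ is not identically zero (condition 2 in the proof of Lemma 3.4). So $\varepsilon^2$ divides the first factor in (3.5). It follows that $\det N$ divides $b^T\operatorname{adj}(N)b$ in $\mathcal O$.

Now evaluate at $(0,x_0')$. There $N$ is symmetric with a one-dimensional kernel, spanned by the vector $z$ for which $Yz=w$. Hence $\det N=0$ and $\operatorname{adj}(N)=czz^T$ with $c\ne0$. By (3.3),
$$b^T\operatorname{adj}(N)b=c\,\big(w^T(A'-\mu I)Tx_0'\big)^2\ne0.$$
This contradicts the divisibility. $\square$

*Proof of Theorem 3.1.* There are countably many nonzero polynomials over $\mathbb K$, and each vanishes on a null set. So almost every real $x$ has entries that are algebraically independent over $\mathbb K$. Fix such an $x$.

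Suppose that the computation up to $V_k$, with $k<n$, is a generic run. This is true for $k=1$. By Proposition 3.2, $\chi_k$ is irreducible, so its roots are simple. None of them lies in $\mathbb K$. For $k\ge2$ this follows from irreducibility. For $k=1$ it holds because $x^T(A-cI)x$ is a nonzero polynomial in $x$ for each $c\in\mathbb K$.

In particular, no Ritz value is an eigenvalue, so $r_k\ne0$ for every selection. The computation therefore extends to a generic run of length $k+1$. Finally $V_n=\mathbb R^n$, and Algorithm 1 returns $\theta_n=\lambda_p$. $\square$

## 4. Further results.

Davidson's original preconditioner depends on the Ritz value and is generally indefinite. It can therefore also stall, by producing a direction that already lies in $V_k$. For generic data neither kind of failure occurs.

**THEOREM 4.1.** *Let $D=\operatorname{diag}(A)$, and replace $M$ in step (d) by $(D-\theta_kI)^{-1}$. For almost every symmetric $A$, and then for almost every $x$, this inverse exists and enlarges the search space at every step $k<n$, and the conclusions of Theorem 3.1 hold.*

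*Proof.* Write $A=Q\Lambda Q^T$ with $Q\in SO(n)$ and $\Lambda$ diagonal, and put $M(t)=Q^T(D-tI)^{-1}Q$. We require that the eigenvalues be distinct and that, for every $a$, the matrix $M(\lambda_a)$ exist, have nonzero principal minors, and have nonzero entries outside row and column $a$.

After clearing denominators, each requirement says that an analytic function on the connected manifold $SO(n)\times\mathbb R^n$ is nonzero. (Here the entries of $\Lambda$ are not ordered.) To see that the functions belonging to $a$ do not vanish identically, take $\Lambda=-e_ae_a^T$. Let the $a$th column $q$ of $Q$ have distinct nonzero squared entries. Then
$$(D-\lambda_aI)^{-1}=\operatorname{diag}\big(1/(1-q_i^2)\big)$$
is positive definite, which settles the minors. For $n\ge3$, strict interlacing shows that its compression to $q^\perp$ is nonscalar. So the other columns of $Q$ can be chosen to make any given off-diagonal entry outside row and column $a$ nonzero.

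The requirements thus fail only on a null set of pairs $(Q,\Lambda)$. The map $(Q,\Lambda)\mapsto A$ is smooth between manifolds of equal dimension, so they hold for almost every $A$.

Now repeat Section 3, with $\mathbb K$ generated by the entries of $Q$ and $\Lambda$. A run uses $M(\theta_j)$ at step $j$, and $\theta_j$ must not be a diagonal entry of $D$. Lemma 3.3 holds with $T$ formed from $M(\lambda_a)$.

In Lemma 3.4 the matrix $M'$ is never diagonal, so positivity was needed only for $\ell=1$. There we choose a nonzero off-diagonal entry $(l,l')$ of the symmetric matrix $(M')^{-1}$. Then $x^T(M')^{-1}x\ne0$ for at least one choice of signs in (3.4). So Proposition 3.2 holds.

As before, $\theta_k\notin\mathbb K$ for $k<n$. Hence $\theta_k$ is neither an eigenvalue nor a diagonal entry of $D$. Repeated use of Lemma 3.3, beginning with a run of length one, gives a complex run of length $k+1$, and hence a generic one. The isomorphism in the proof of Proposition 3.2 extends to $F_k(\theta_k)$, and shows that $M(\theta_k)r_k\notin V_k$ in our computation as well. $\square$

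For repeated eigenvalues we let the preconditioner vary instead of the starting vector. This is a much easier problem, because each step then brings new randomness.

**PROPOSITION 4.2.** *Let $A$ be any symmetric matrix, and let $x\neq0$ not be an eigenvector. For almost every symmetric positive definite $M$, Algorithm 1 ends at $\lambda_p$. Ties in step (a) may be broken by any measurable rule.*

*Proof.* Draw $M$ from the Gaussian orthogonal ensemble, whose null sets are the Lebesgue null sets of symmetric matrices. Suppose that $r_j^TMr_j\ne0$ for $j<k$ and that $r_k\neq0$. Put $R=\operatorname{span}\{r_1,\dots,r_{k-1}\}$. Since $r_j\perp V_j$ but $r_j\not\perp V_{j+1}$, we have $R\cap V_k^\perp=\{0\}$. Hence $r_k\notin R$ and $V_k+R^\perp=\mathbb R^n$.

Condition on $Mr_1,\dots,Mr_{k-1}$, which determine $r_k$. By orthogonal invariance, applied one vector at a time, the compression of $M$ to $R^\perp$ is again a Gaussian orthogonal matrix ensemble. So $Mr_k$ has a density modulo $V_k$. Almost surely it avoids $r_k^\perp$, and also every proper subspace $V_k+E$ with $E$ an eigenspace. By induction, almost surely every eigenspace satisfies $V_k\cap E=\{0\}$ or $V_k+E=\mathbb R^n$ at every step.

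If the algorithm stops at step $k$ with eigenvalue $\lambda$, the second alternative holds for its eigenspace. Then $A-\lambda I$ has the same numbers $n_-$ and $n_+$ of negative and positive eigenvalues on $V_k$ as on $\mathbb R^n$. Therefore $n_-<\min(k,p)\le k-n_+$. If $k<p$, this forces $n_+=0$. In either case $n_-<p\le n-n_+$, that is, $\lambda=\lambda_p$. $\square$

## 5. Rate of Convergence for the $p$th Eigenvalue.

In this section $A$ and $M$ are symmetric positive definite, and repeated eigenvalues are allowed. Let
$$\kappa=\lambda_{\max}(MA)/\lambda_{\min}(MA)\le\kappa_2(MA).$$
The next theorem bounds the progress of $\theta_k$ across any gap of the spectrum. For the last gap, $s=p$, the hypothesis $\lambda_s\le\theta_k$ is automatic.

**THEOREM 5.1.** *Suppose that $A$ and $M$ are symmetric positive definite, that Algorithm 1 reaches steps $k\ge k_0\ge p$, and that $\lambda_s\le\theta_k\le\theta_{k_0}<\lambda_{s+1}$. Put*
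$$\xi=\frac{1-\theta_{k_0}/\lambda_{s+1}}{\kappa},\qquad \Gamma=\frac{1/\lambda_s-1/\lambda_{s+1}}{1/\theta_{k_0}-1/\lambda_{s+1}}.$$
*Then for every $0<\delta\le1$,*
$$\prod_{j=1}^s\Big(1-\frac{\lambda_j}{\theta_k}\Big)\le\Big(\frac{4\Gamma}{\delta^2}\Big)^s\left(1-\frac{4\sqrt\xi}{(1+\delta+\sqrt\xi)^2}\right)^{k-k_0}.\tag{5.1}$$

The proof combines two known ideas: accelerated rates can be derived from orthogonality relations alone [6], and a determinant can record progress made in changing directions [1].

*Proof.* We may assume that $\theta_k>\lambda_s$, that $A$ is diagonal, and that $M$ is scaled so that $A^{-1}/\kappa\le M\le A^{-1}$. Let $W=\operatorname{span}\{e_1,\dots,e_s\}$.

For $\lambda_s\le\theta\le\theta_{k_0}$, let $K_\theta$ equal $A^{-1}$ on $W$ and $(A-\theta I)^{-1}$ on $W^\perp$. Then $M\le K_\theta\le M/\xi$. With $c=1/(1+\delta)$ and $c'=(1+\delta)/\xi$, define
$$B_\theta=K_\theta-cM\ge\frac{\delta}{1+\delta}K_\theta,\qquad B'_\theta=c'M-K_\theta\ge\delta K_\theta,$$
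and
$$\Phi_{V,\theta}(z)=\max_{y\perp V}\big(2y^Tz-y^TB_\theta y\big)+\max_{y\perp V}\big(2y^Tz-y^TB'_\theta y\big).$$
This is a positive semidefinite quadratic form. It depends only on $z$ modulo $V$, and it decreases when $V$ grows. Dropping the constraints gives
$$\Phi_{V,\theta}(z)\le(3/\delta)\,z^TAz\qquad(z\in W).\tag{5.2}$$

*One step.* Fix $k_0\le i<k$, and write $\theta=\theta_i$, $r=r_i$ and $z=K_\theta r$. If $y\perp V_{i+1}$, then $y^TMr=0$, and every combination of $y$ and $r$ is orthogonal to $V_i$.

Inserting $\alpha y+(1-\alpha)r$ in the first maximum for $V_i$ gives the value
$$\alpha^2\big(2y^Tz-y^TB_\theta y\big)+(1-\alpha^2)\,r^Tz+c(1-\alpha)^2\,r^TMr.$$
Inserting $\beta y+(\beta-1)r$ in the second gives
$$\beta^2\big(2y^Tz-y^TB'_\theta y\big)+(\beta^2-1)\,r^Tz-c'(\beta-1)^2\,r^TMr.$$
Choose $\beta=-\alpha=1/q$, where
$$q=\frac{1+\delta-\sqrt\xi}{1+\delta+\sqrt\xi}.$$
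Since $c(1+q)^2=c'(1-q)^2$, the terms without $y$ cancel in the sum. Maximizing each expression over $y$ gives
$$\Phi_{V_{i+1},\theta}(z)\le q^2\,\Phi_{V_i,\theta}(z).\tag{5.3}$$

The vector $w_i=z-u_i$ lies in $W$, with entries $(w_i)_j=-\theta(u_i)_j/\lambda_j$. It may replace $z$ in (5.3), because $u_i\in V_i$. It is nonzero, because $r^Tw_i=r^Tz>0$. Taking $y=r$ in the first maximum and $y=0$ in the second gives
$$\Phi_{V_i,\theta}(w_i)\ge r^Tw_i=\sum_{j\le s}\lambda_j\Big(1-\frac{\lambda_j}{\theta}\Big)(w_i)_j^2\ge L(w_i),\tag{5.4}$$
where $L(w)=\sum_{j\le s}\lambda_j(1-\lambda_j/\theta_k)w_j^2$.

*Changing the shift.* Put $h(\theta)=\theta/(\lambda_{s+1}-\theta)$. The nonzero eigenvalues of $K_\theta-A^{-1}$ are $\theta/(\lambda_j(\lambda_j-\theta))$ for $j>s$, and $A^{-1}-cM\ge0$. Hence, for $\theta'\le\theta$,
$$B_{\theta'}\ge\frac{h(\theta')}{h(\theta)}B_\theta,\qquad B'_{\theta'}\ge B_\theta'.$$
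It follows that $h(\theta')\Phi_{V,\theta'}\le h(\theta)\Phi_{V,\theta}$.

*The determinant.* On $W$, consider the positive definite forms
$$G_i=\frac{h(\theta_i)}{h(\lambda_s)}\,\Phi_{V_i,\theta_i}+\delta L.$$
We have shown that $G_{i+1}\le G_i$. By (5.3) and (5.4), $G_{i+1}(w_i)\le\sigma^2G_i(w_i)$, where
$$\sigma^2=\frac{q^2+\delta}{1+\delta}=1-\frac{4\sqrt\xi}{(1+\delta+\sqrt\xi)^2}.$$
So all eigenvalues of $G_i^{-1}G_{i+1}$ are at most $1$, and one is at most $\sigma^2$. Hence $\det G_{i+1}\le\sigma^2\det G_i$.

Finally, $G_k\ge\delta L$. Since $h(\theta_{k_0})/h(\lambda_s)=\Gamma\ge1$, (5.2) gives $G_{k_0}\le(4\Gamma/\delta)A$ on $W$. Comparing determinants proves (5.1). $\square$

**COROLLARY 5.2.** *Let $A$ and $M$ be symmetric positive definite, let $\lambda_p$ be simple with $p<n$, and put $\gamma=1-\lambda_p/\lambda_{p+1}$. Suppose that $\theta_{k_0}$, with $k_0\ge p$, is at most the harmonic mean of $\lambda_p$ and $\lambda_{p+1}$. Then for $0<\tau<1$, Algorithm 1 attains $1-\lambda_p/\theta_k\le\tau$ within*
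$$\left\lceil4\sqrt{\frac\kappa\gamma}\left(\log\frac1\tau+p\log8+\sum_{j<p}\log\frac1{1-\lambda_j/\lambda_p}\right)\right\rceil$$
*further steps.*

*Proof.* If the algorithm stops earlier, it stops at $\lambda_p$. Otherwise apply (5.1) with $s=p$ and $\delta=1$. Here $\Gamma\le2$ and $\xi\ge\gamma/(2\kappa)$, so
$$\sigma^2\le1-\tfrac49\sqrt\xi\le\exp\big(-\tfrac14\sqrt{\gamma/\kappa}\big).$$
For $j<p$, use $1-\lambda_j/\theta_k\ge1-\lambda_j/\lambda_p$. $\square$

As $\delta\to0$, at the cost of a larger prefactor, the factor in (5.1) tends to the conjugate gradient factor $\big((1-\sqrt\xi)/(1+\sqrt\xi)\big)^2$. The asymptotic factor of [14] for $p=1$ has the same form, with $\gamma/\kappa_2(MA)$ in place of $\sqrt\xi$. The proof uses nothing about how $V_{k_0}$ was built. For symmetric positive definite $M$ it therefore also applies to the variant in [14] that seeks several eigenvalues in turn.

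## 6. Conclusions.

For a symmetric matrix with distinct eigenvalues, no fixed positive definite preconditioner can make the exact, unrestarted GD algorithm misconverge on a set of starting vectors of positive measure. This holds for interior as well as extreme eigenvalues.

Suppose also that $A$ and $M$ are symmetric positive definite and that the Ritz value has passed the harmonic mean of $\lambda_p$ and $\lambda_{p+1}$. Then each further digit costs $O\big(\sqrt{\kappa/(1-\lambda_p/\lambda_{p+1})}\big)$ steps, and the lower eigenvalues contribute only an additive delay. For fixed $p$, this count is grid independent whenever $\kappa$ stays bounded and the gaps stay bounded away from zero.

The remaining case of the assertion in [14] is a prescribed preconditioner together with repeated eigenvalues, as for the Laplacian on a square. Our argument stops there because the matrix (3.1) does not exist at a repeated eigenvalue.

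## REFERENCES

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, *Improved algorithms for linear stochastic bandits*, in Advances in Neural Information Processing Systems 24, 2011.

[2] F. Alimisis, D. Kressner, N. Shao, and B. Vandereycken, *A preconditioned inverse iteration with an improved convergence guarantee*, arXiv:2412.14665, 2024.

[3] J. H. Bramble, J. E. Pasciak, and A. V. Knyazev, *A subspace preconditioning algorithm for eigenvector/eigenvalue computation*, Adv. Comput. Math., 6 (1996), pp. 159–189.

[4] M. Crouzeix, B. Philippe, and M. Sadkane, *The Davidson method*, SIAM J. Sci. Comput., 15 (1994), pp. 62–76.

[5] E. R. Davidson, *The iterative calculation of a few of the lowest eigenvalues and corresponding eigenvectors of large real-symmetric matrices*, J. Comput. Phys., 17 (1975), pp. 87–94.

[6] Y. Drori and A. B. Taylor, *Efficient first-order methods for convex minimization: a constructive approach*, Math. Program., 184 (2020), pp. 183–220.

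[7] R. C. Gunning and H. Rossi, *Analytic Functions of Several Complex Variables*, Prentice-Hall, 1965.

[8] A. V. Knyazev and K. Neymeyr, *A geometric theory for preconditioned inverse iteration III: A short and sharp convergence estimate for generalized eigenvalue problems*, Linear Algebra Appl., 358 (2003), pp. 95–114.

[9] S. Lang, *Algebra*, revised 3rd ed., Springer, 2002.

[10] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, *Gradient descent only converges to minimizers*, in Proceedings of the 29th Conference on Learning Theory, 2016.

[11] R. B. Morgan and D. S. Scott, *Generalizations of Davidson's method for computing eigenvalues of sparse symmetric matrices*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 817–825.

[12] J. von Neumann and E. Wigner, *Über das Verhalten von Eigenwerten bei adiabatischen Prozessen*, Phys. Z., 30 (1929), pp. 467–470.

[13] K. Neymeyr and M. Zhou, *The block preconditioned steepest descent iteration for elliptic operator eigenvalue problems*, Electron. Trans. Numer. Anal., 41 (2014), pp. 93–108.

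[14] S. Oliveira, *On the convergence rate of a preconditioned subspace eigensolver*, Computing, 63 (1999), pp. 219–231.

[15] E. Ovtchinnikov, *Convergence estimates for the generalized Davidson method for symmetric eigenvalue problems I: The preconditioning aspect* and *II: The subspace acceleration*, SIAM J. Numer. Anal., 41 (2003), pp. 258–271 and 272–286.

[16] B. N. Parlett, *The Symmetric Eigenvalue Problem*, SIAM, 1998.

[17] N. Shao, W. Chen, and Z. Bai, *EPIC: a provable accelerated eigensolver based on preconditioning and implicit convexity*, arXiv:2401.11786, 2024.
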